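# Learning Nash Equilibria Over Networks: The Number of Rounds Needed to Satisfy Almost Every Node

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to constant factors, the worst-case number of communication rounds that a network of $K$ nodes needs before all but a fraction $\delta$ of them play approximate best responses. Each node initially knows its own utility and links, and communicates with its neighbors. For every accuracy $\epsilon\le\epsilon_0$ and every $1/K\le\delta\le\delta_0$, where $\epsilon_0$ and $\delta_0$ are absolute constants, the answer is $\Theta(\delta^{-1}\log(1+\delta K))$. The lower bound is unconditional and allows mixed strategies, unlimited messages and computation, and common randomness. It holds for activate-or-sleep games with linear, asymmetric interference on networks whose degree is bounded by a large absolute constant. In the same games, regret matching yields an approximate correlated equilibrium in a number of rounds independent of $K$. The proof builds a game whose approximate equilibria all encode the result of a long, fault-tolerant transport of data across the network.**

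***Index Terms*—Activation control, adaptive networks, correlated equilibrium, distributed algorithms, graphical games, lower bounds, Nash equilibrium.**

## I. Introduction

THIS paper concerns the time that a network of self-interested nodes needs to reach equilibrium when each node talks only to its neighbors. The motivating example is the activation control game of Gharehshiran, Krishnamurthy, and Yin [1], in which a sensor weighs the value of its data against the cost of activating alongside its neighbors. Those authors want a scalable mechanism. They adopt correlated rather than Nash equilibrium, partly because simple adaptive procedures reach the former [2] and need not reach the latter [3].

Is Nash equilibrium really beyond every scalable algorithm? If each node must be satisfied, it is, for a simple reason. On a line where each node reacts to its predecessor, the last node has to hear from the first. This obstruction disappears once a small fraction of the nodes may remain unsatisfied, since the line can then be cut into short pieces. The question that matters for a large network is whether, say, 99% of the nodes can be nearly satisfied in a time that does not grow with the network. We show that some fixed percentage below 100 cannot be reached in such a time, and we find the time that is required.

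*Main Results:* The contributions are the following.

*1) A Tight Bound on the Number of Rounds:* There are absolute constants $D,\epsilon_0,\delta_0$ such that, for $1/K\le\delta\le\delta_0$, every distributed rule needs

$$\Omega\big(\delta^{-1}\log(1+\delta K)\big)$$

rounds in the worst case to bring all but $\delta K$ nodes within $\epsilon_0$ of a best response. This holds for two-action activation games on connected networks of degree at most $D$, where both utilities and links are initially known only locally. A standard method attains the bound in every finite graphical game: split the network into clusters and solve each cluster centrally. No learning dynamics improves on that method by more than a constant factor in the worst case.

*2) A Separation Between Correlated and Nash Equilibrium:* In activation games with common randomness, an approximate correlated equilibrium takes a constant number of rounds, and its incentive constraints hold at every node. An approximate Nash equilibrium takes order $\log K$ rounds, even when a small constant fraction of the nodes is exempt.

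*Literature:* The impossibility theorem of [3] concerns a restricted class of dynamics. The communication lower bounds of Hart and Mansour [4] and of Babichenko and Rubinstein [5] cover all uncoupled dynamics, and [5] also allows a fraction of unsatisfied players. They rely on very large utility tables, which a two-action game of bounded degree does not have.

Hirvonen *et al.* [6] obtain round lower bounds for graphical games from distributed complexity theory. Their hard example asks for an exact pure equilibrium at every node, in a game that has a trivial mixed equilibrium. Hutchcroft, Rospuskova, and Tamuz [7] show that action-symmetric local coordination is inefficient on nonamenable networks. Their game also has trivial equilibria. Simon and Tomkowicz [8] prove a related nonexistence theorem for measurable approximate equilibria of a Bayesian game. We know of no earlier unconditional round lower bound that grows with $K$ when $\delta$, the degree and the number of actions are fixed and common randomness is allowed.

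Babichenko, Papadimitriou, and Rubinstein [9] conjectured that satisfying almost every player of a bounded-degree game is PPAD-hard. Our lower bound is a counterpart of that statement for distributed rounds. It neither assumes nor proves a computational hardness statement.

The closest proof is that of Rubinstein [10], which concerns games with large degrees and action sets. From it we borrow the plan of combining a path-following Brouwer map [11] (see also [12]) with a locally checkable encoding of the path. We also use Hadamard tests [13], [14], expander-based degree reduction [15], and averaging over comparators [16]. The new ingredient is a path that can be checked and followed with constantly many samples, while its endpoint stays hidden up to a distance logarithmic in the size of the encoding. The upper bound is a routine use of low-diameter decompositions [17], [18].

*Organization:* Section II gives the model and two benchmark algorithms. Section III explains the design of the hard games, and Section IV defines their components. Section V states the main theorem, which is proved in Section VI. Section VII concludes.

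## II. Activation Games Over Networks

This section defines the games, the equilibrium notion and the class of algorithms. It then records what standard methods achieve.

### A. The Game

Let $\mathcal G$ be a connected undirected graph on $\mathcal K=\{1,\dots,K\}$, with neighborhoods $\mathcal N_k$. In a *graphical game* [19], each node has finitely many actions, and its utility depends on its own action and those of its neighbors. Under a profile of independent mixed strategies, a node is *$\epsilon$-satisfied* if no deviation raises its expected utility by more than $\epsilon$.

*Definition 2.1:* A mixed profile is an *$(\epsilon,\delta)$-Nash equilibrium* if at most $\delta K$ nodes are not $\epsilon$-satisfied.

In an *activation game*, node $k$ chooses $a^k\in\{0\text{ (sleep)},1\text{ (activate)}\}$. It has a net value $v_k\in[0,1]$, a set $\mathcal I_k\subseteq\mathcal N_k$ of interferers, and utility

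$$U^k(\boldsymbol a)=a^k\Big(v_k-\frac1{|\mathcal I_k|}\sum_{l\in\mathcal I_k}a^l\Big).\tag{1}$$

An empty average is zero. As in [1], sleeping earns nothing, and activation becomes less attractive when neighbors are active.

Write $p_k$ for the probability that $k$ activates, and $\bar p_k$ for the average of $p_l$ over $\mathcal I_k$. For $\zeta>0$, a $\zeta^2$-satisfied node obeys

$$\bar p_k\le v_k-\zeta\ \Rightarrow\ p_k\ge1-\zeta,\qquad \bar p_k\ge v_k+\zeta\ \Rightarrow\ p_k\le\zeta.\tag{2}$$

### B. Distributed Learning Rules

The *description* of a node consists of its index, the indices of its neighbors, and its utility function.

*Definition 2.2:* A *$t$-round rule* gives each node $k$ a mixed strategy that is a measurable function of $k$, of the descriptions of all nodes within distance $t$ of $k$, and of a common random variable. That variable is independent of the network and the game. The rule may depend on $K$, $\epsilon$ and $\delta$.

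This is the LOCAL model [20] with common randomness, which includes private randomness as a special case. It covers every process in which nodes spend $t$ periods observing their neighbors' actions and exchanging arbitrary messages with them. The output may be the current strategy, a time average, or any other function of what the node has seen.

### C. Correlated Equilibrium Vs. Nash Equilibrium

A law on action profiles is a correlated $\epsilon$-equilibrium if no node gains more than $\epsilon$ in expectation by always replacing one given action with another. The following fact is classical [2].

*Proposition 2.1:* For activation games there is a $t$-round rule whose play, averaged over the common random variable, is a correlated $t^{-1/2}$-equilibrium.

*Proof:* In each round the nodes exchange their probabilities. With $\Delta=v_k-\bar p_k$, node $k$ adds $(1-p_k)\Delta$ to a regret $S_1$ and $-p_k\Delta$ to a regret $S_0$, both initially zero. It then sets $p_k=S_1^+/(S_1^++S_0^+)$, or $1/2$ if the denominator vanishes. The next increments are orthogonal to $(S_1^+,S_0^+)$, so $(S_1^+)^2+(S_0^+)^2$ grows by at most one per round. Both regrets are therefore at most $\sqrt t$. Finally, all nodes use their strategies from one common, uniformly chosen round. ■

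For Nash equilibrium, clustering gives the following.

*Theorem 2.1:* Let $1/K\le\delta\le1$. There is a rule with $O(\delta^{-1}\log(1+\delta K))$ rounds that outputs a $(0,\delta)$-Nash equilibrium of any finite graphical game on a connected network, with probability at least $3/4$. The implied constant is absolute, and private randomness suffices.

*Proof:* See the Appendix. ■

## III. Design Principles for a Hard Activation Game

This section describes the construction informally. We need a game in which every approximate equilibrium carries information over a long distance, although an arbitrary small set of nodes may misbehave.

*1) Protecting the Information:* Each site of an expander has hidden bits at levels $1,\dots,T$. A site knows how its bits differ from those of its neighbors at the same level. It also knows how its level-$j$ bit differs from the level-$(j-1)$ bit of one further site. Level zero is known. Expansion corrects errors within a level, so the levels can be recovered one after another. On a graph of large girth, however, level $T$ cannot be inferred from a ball of radius $T-2$.

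*2) Checking All Levels at Once:* A node of bounded degree cannot inspect $T$ levels. Each site therefore stores the Hadamard encoding of a clock and of the levels recovered so far. Constantly many samples then check the entire history. The encoding has length $2^{O(T)}$, and girth of order $T$ also needs only $2^{O(T)}$ sites. This is why the bound is logarithmic in the network size.

*3) Forcing the Computation to Finish:* The successive stages form a polygonal path. We define a map that moves points on the path forward and sends distant points to the start. Its approximate fixed points lie near the end. A network of nodes with utilities (1) implements this map.

*4) Stretching the Links:* Each connection between sites is replaced by a relay of length of order $1/\delta$. The unsatisfied nodes can spoil only a small fraction of the relays, while communication slows by that length.

## IV. Components of the Construction

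We define the hidden data, the encoded path, the map on it, and the local computations that will implement the map. Below, a *constant* is a number independent of the prime $q$ and the hidden bits $w$.

### A. Hidden Data on a Ramanujan Graph

Let $q\equiv1\pmod{52}$ be a large prime. By Lubotzky, Phillips, and Sarnak [21], the group $\mathcal V=\mathrm{PSL}_2(\mathbb F_q)$, of order $n=q(q^2-1)/2$, has a connected 14-regular Cayley graph with the following properties. Its generators form seven pairs of distinct mutually inverse elements. Its girth is at least $2\log_{13}q$. All adjacency eigenvalues other than $14$ have modulus at most $2\sqrt{13}$.

We call the vertices *sites* and measure their distances in this graph. Put $T=\lfloor\log_{13}q\rfloor$. Every ball of radius $T-1$ induces a tree and has at most $q$ sites.

Fix a generator $a$ and write $u^+=ua$. Deleting the edges $\{u,u^+\}$ leaves a 12-regular graph $H$. On functions of mean zero, its random walk operator $W$ has norm at most

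$$(2\sqrt{13}+2)/12<4/5.\tag{3}$$

Let $w_j(u)\in\mathbb F_2$, for $1\le j\le T$ and $u\in\mathcal V$, be independent uniform bits. Set $w_j=0$ for $j\le0$. The *data at $u$* are the bits

$$\alpha_j(u,v)=w_j(u)+w_j(v),\qquad \beta_j(u)=w_j(u)+w_{j-1}(u^+),\tag{4}$$

for all $j\le T$ and all $H$-neighbors $v$ of $u$.

Let $\mathbf e_0,\dots,\mathbf e_T$ be the unit vectors of $\mathbb F_2^{T+1}$. For $0\le\tau\le T$, define

$$h_\tau(u)=\big(w_{\tau-i}(u)\big)_{i=0}^T,\qquad \sigma_\tau(u)=\big(\mathbf e_\tau,h_\tau(u)\big)\in Y\triangleq\mathbb F_2^{2T+2}.$$

Let $N(h^0,\dots,h^T)=(h^1,\dots,h^T,0)$. Define linear maps, which depend only on the data at $u$, by

$$B_{uv}\mathbf e_\tau=\big(\alpha_{\tau-i}(u,v)\big)_{i=0}^T,\qquad B_u\mathbf e_\tau=\big(\beta_{\tau-i}(u)\big)_{i=0}^T,$$

and $A_{uv}(e,h)=(e,h+B_{uv}e)$. Then (4) gives

$$\sigma_\tau(u)=A_{uv}\sigma_\tau(v),\qquad h_\tau(u)+B_u\mathbf e_\tau=Nh_\tau(u^+).\tag{5}$$

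Whenever the indices lie in $[0,T]$, it also gives

$$h_{\tau-1}(u)=Nh_\tau(u),\qquad h_{\tau+1}(u)=h_\tau(u^+)+B_u\mathbf e_{\tau+1}.\tag{6}$$

Thus $\sigma_{\tau-1}(u)$ is a linear function of $\sigma_\tau(u)$, and $\sigma_{\tau+1}(u)$ is a linear function of $\sigma_\tau(u^+)$. Neither function depends on $\tau$.

### B. The Encoded Path

A *table* is a function $f:\mathcal V\times Y\to[-1,1]$. Means and inner products of tables refer to the uniform measure. Define

$$\chi_\tau(u,y)=(-1)^{y\cdot\sigma_\tau(u)},\qquad \mathrm{err}(f,\chi_\tau)=\tfrac12\big(1-\langle f,\chi_\tau\rangle\big).$$

The tables $\chi_\tau$ are orthonormal, because the vectors $\mathbf e_\tau$ are distinct.

A *state* is a pair $x=(x^0,x^1)$ of tables, called its registers. The inner product of states is the sum over the two registers, and $\|\cdot\|$ is the associated norm. Let $Z_\tau$ hold $\chi_\tau$ in register $\tau\bmod2$ and zero in the other. Join these orthonormal states by the path

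$$\gamma(s)=\sum_{j=0}^T\psi_j(s)Z_j,\qquad\psi_j(s)=(1-|s-j|)^+,\qquad 0\le s\le T.$$

An argument outside $[0,T]$ is replaced by the nearer endpoint. Considering equal, adjacent and disjoint segments shows that, for $s,s'\in[0,T]$,

$$\min\{|s-s'|,1\}/\sqrt2\le\|\gamma(s)-\gamma(s')\|\le\sqrt2\,|s-s'|.\tag{7}$$

### C. The Path-Following Map

Let $0<\eta\le10^{-3}$ be a constant, to be fixed in (13). Put $d(x)=\min_s\|x-\gamma(s)\|$. When $d(x)\le3\eta$, define

$$\hat s(x)=\frac{\int_0^Ts\,(4\eta-\|x-\gamma(s)\|)^+\,ds}{\int_0^T(4\eta-\|x-\gamma(s)\|)^+\,ds}.\tag{8}$$

With $d=d(x)$ and $\hat s=\hat s(x)$, let

$$F^*(x)=\begin{cases}\gamma(\hat s+\frac14),&d\le\eta,\\[2pt] \gamma\big(\hat s+\frac34-\frac d{2\eta}\big),&\eta\le d\le2\eta,\\[2pt] \big(3-\frac d\eta\big)\gamma(\hat s-\frac14)+\big(\frac d\eta-2\big)Z_0,&2\eta\le d\le3\eta,\\[2pt] Z_0,&d\ge3\eta.\end{cases}\tag{9}$$

The branches agree on their common boundaries.

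### D. Local Procedures

To *sample* an entry of a state is to draw a $\pm1$ variable whose mean is that entry. All samples are independent, including repeated samples of one entry.

A *procedure* is called at a position $(u,y)$. It draws a seed uniformly from $\Omega=Y^b\times\Omega_0$, where $\Omega_0$ is finite. The position and the seed determine $b$ entries $x^{\rho_j}(u_j,y_j)$ and a function $\{\pm1\}^b\to\{\pm1\}$. The procedure samples these entries and returns the value of the function. We require:

(C1) The numbers $b$ and $|\Omega_0|$, and the radius $R\ge1$ below, are constants.

(C2) The registers $\rho_j$ and sites $u_j$ do not depend on $w$, and each $u_j$ is within distance $R$ of $u$. The vectors $y_j$ and the function depend on $w$ only through the data at sites within distance $R$ of $u$.

(C3) If $(u,y)$ is uniform, then so is each $(u_j,y_j)$.

For a procedure $G$, let $G(x)$ be the table of its expected outputs. Unused samples and seed coordinates can always be added. A procedure may also make constantly many nonadaptive calls to other procedures, with fresh seeds, at positions satisfying (C2) and (C3). The result is again a procedure.

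## V. Main Result: The Cost of Satisfying Almost Every Node

The following theorem shows that the clustering rule of Theorem 2.1 is optimal in the worst case.

*Theorem 5.1:* There are absolute constants $D$ and $\epsilon_0,\delta_0,c>0$ with the following property. For all $K$ and $\delta$ with $1/K\le\delta\le\delta_0$, there is a distribution over connected $K$-node networks of degree at most $D$, each carrying an activation game (1), such that every $t$-round rule with

$$t\le c\,\delta^{-1}\log(1+\delta K)\tag{10}$$

outputs an $(\epsilon_0,\delta)$-Nash equilibrium with probability at most $\exp(-(\delta K)^c)$.

Consequently, for $0\le\epsilon\le\epsilon_0$ and $\delta$ in this range, the worst-case number of rounds needed to reach an $(\epsilon,\delta)$-Nash equilibrium with probability $1/2$ is

$$\Theta\big(\delta^{-1}\log(1+\delta K)\big).$$

This holds both for activation games of degree at most $D$ and for all finite graphical games on connected networks.

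*Proof:* The lower bound is proved in Section VI. The second assertion follows from it and Theorem 2.1, since $\delta K\ge1$ and $e^{-1}<1/2$. ■

The hard distribution depends on neither the rule nor $t$. One game therefore defeats a given learning process throughout its run.

*Corollary 5.1:* There is $c'>0$ such that the following holds for all large $K$. Consider any process whose profile at each time $t$ is given by a $t$-round rule. There is a $K$-node activation game of degree at most $D$ in which, with probability at least $1-\exp(-K^{c'})$, no profile up to time $c'\log K$ is an $(\epsilon_0,\delta_0)$-Nash equilibrium.

*Proof:* Apply Theorem 5.1 with $\delta=\delta_0$, take a union bound over $t$, and average over the games. ■

*Remark 5.1:* The constants $D$, $1/\epsilon_0$ and $1/\delta_0$ are large, and we do not compute them. Interference in the hard games is asymmetric: $l\in\mathcal I_k$ need not imply $k\in\mathcal I_l$. The links depend on the hidden data, so the theorem does not cover nodes that are given the whole graph in advance.

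## VI. Proof of Theorem 5.1: From Approximate Equilibria to Hidden Data

Step 1 locates the approximate fixed points of $F^*$. Steps 2 and 3 implement $F^*$ by procedures, and Step 4 turns procedures into an activation game. Step 5 shows that a fast rule cannot produce the required state. Steps 1–4 hold for every value of $w$.

### Step 1: Approximate Fixed Points

*Lemma 6.1:* If $\|F^*(x)-x\|<\eta$, then $\langle x,Z_T\rangle\ge0.7$.

*Proof:* Suppose first that $d\le3\eta$. By (7), the parameters with positive weight in (8) lie within $8\sqrt2\,\eta$ of each other. They include a minimizer of $\|x-\gamma(s)\|$. Hence

$$\|x-\gamma(\hat s)\|\le19\eta.\tag{11}$$

In the second and fourth branches of (9), $F^*(x)$ lies on the path, so $\|F^*(x)-x\|\ge d\ge\eta$. The same holds in the third branch if $\hat s\le1/4$.

Consider the third branch with $\hat s>1/4$. Some $j\ge1$ satisfies

$$\psi_j(\hat s)-\psi_j(\hat s-\tfrac14)\ge\tfrac1{12}.$$

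Indeed, if $[\hat s-\frac14,\hat s]\subseteq[j-1,j]$, the difference is $1/4$. Otherwise $\hat s=i+r$ for an integer $i\ge1$ and $0<r<1/4$. The differences for $j=i+1$ and $j=i$ are then $r$ and $1/4-2r$, and one of them is at least $1/12$. Since $\langle F^*(x),Z_j\rangle\le\psi_j(\hat s-\frac14)$, we get $\|F^*(x)-x\|\ge1/12-19\eta>\eta$.

Only the first branch remains. If $\hat s\le T-1/4$, then (7) and (11) give $\|F^*(x)-x\|\ge1/(4\sqrt2)-19\eta>\eta$. Thus $\hat s>T-1/4$, and $\langle x,Z_T\rangle\ge3/4-19\eta\ge0.7$. ■

### Step 2: Testing and Decoding

To *read* $y$ at site $v$ from a table $f$, draw $y'\in Y$ uniformly and multiply samples of $f(v,y')$ and $f(v,y'+y)$. Suppose that a sample at a uniform position of $f(v,\cdot)$ differs from the character of $\sigma$ with probability $\varepsilon$. Then, for every $y$, the read returns $(-1)^{y\cdot\sigma}$ except with probability at most $2\varepsilon$. A read thus recovers any one linear functional of $\sigma$.

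*Lemma 6.2:* There are a constant $C_0\ge1$ and, for $\rho\in\{0,1\}$, a procedure that accepts or rejects a table $f$, whose rejection probability $\mathrm{rej}_\rho(f)$ at a uniform position satisfies

$$C_0^{-1}\mathrm{rej}_\rho(f)\le\min_{\tau\equiv\rho\ (\mathrm{mod}\ 2)}\mathrm{err}(f,\chi_\tau)\le C_0\,\mathrm{rej}_\rho(f).\tag{12}$$

*Proof:* At site $u$, draw $y_1,y_2,y_3\in Y$, vectors $z_1,z_2\in\mathbb F_2^{T+1}$, and an $H$-neighbor $v$, all uniformly and independently. First check that

(i) samples of $f(u,y_1)$, $f(u,y_2)$ and $f(u,y_1+y_2)$ have product $1$.

Then treat the table at each site as the character of an unknown vector $\sigma(\cdot)=(e(\cdot),h(\cdot))$. Use reads to check the following equations over $\mathbb F_2$:

(ii) $\sum_{\tau\equiv\rho}e^\tau(u)=1$ and $\sum_\tau z_1^\tau z_2^\tau e^\tau(u)=(z_1\cdot e(u))(z_2\cdot e(u))$;

(iii) $y_3\cdot\sigma(u)=y_3\cdot A_{uv}\sigma(v)$;

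(iv) $z_1\cdot(h(u)+B_ue(u))=z_1\cdot Nh(u^+)$.

Reject if any check fails. The test takes constantly many samples, each at a uniform position when $u$ is uniform. By (5), it always accepts $\chi_\tau$ when $\tau\equiv\rho$. A union bound gives the left inequality in (12).

For the right inequality, put $r=\mathrm{rej}_\rho(f)$. We may assume that $r$ is below a small constant, by increasing $C_0$. Let $\hat f_u$ denote the Fourier coefficients of $f(u,\cdot)$. Choose $\sigma(u)$ to maximize $\hat f_u$, and put $\varepsilon(u)=(1-\hat f_u(\sigma(u)))/2$. The product in (i) has mean

$$\sum_\sigma\hat f_u(\sigma)^3\le\hat f_u(\sigma(u))^+,$$

by Parseval's identity. Thus (i) fails at $u$ with probability at least $\min\{\varepsilon(u),1/2\}\ge\varepsilon(u)/2$. The mean of $\varepsilon(u)$ is therefore at most $2r$.

It follows that the reads agree with the vectors $\sigma(\cdot)$ except with probability $O(r)$. Hence (ii)–(iv), evaluated exactly on these vectors, fail with probability $O(r)$.

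A nonzero linear or bilinear form over $\mathbb F_2$ is nonzero with probability at least $1/4$. The bilinear identity in (ii) holds for all $z_1,z_2$ only if $e(u)$ has at most one nonzero coordinate. So each of the following fails on only an $O(r)$ fraction of the sites or edges:

(a) $e(u)=\mathbf e_\tau$ for some $\tau\equiv\rho$;

(b) $\sigma(u)=A_{uv}\sigma(v)$;

(c) $h(u)+B_ue(u)=Nh(u^+)$.

We use one consequence of (3). Suppose that a labeling of the sites changes across a fraction $\nu$ of the edges of $H$, and let $\mu_i$ be the densities of its classes. Then

$$1-\nu\le\sum_i\big[\mu_i^2+\tfrac45(\mu_i-\mu_i^2)\big]\le\tfrac45+\tfrac15\max_i\mu_i,$$

so one class has density at least $1-5\nu$.

Apply this to $e(\cdot)$. By (a) and (b), there is a single $\tau\equiv\rho$ such that $e(u)=\mathbf e_\tau$ outside an $O(r)$ fraction of the sites. By (b) and (5), the labeling $h(u)+h_\tau(u)$ then changes across an $O(r)$ fraction of the edges. It therefore equals one vector $z$ outside an $O(r)$ fraction of the sites.

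Since $u\mapsto u^+$ is a permutation and $r$ is small, some $u$ satisfies (c) while neither $u$ nor $u^+$ is exceptional. Subtracting (5) from (c) gives $z=Nz$. As $N$ is nilpotent, $z=0$. Thus $\sigma(u)=\sigma_\tau(u)$ outside an $O(r)$ fraction of the sites, and $\mathrm{err}(f,\chi_\tau)=O(r)$. ■

*Lemma 6.3:* For every constant $\xi>0$ there is a procedure with the following property. If $\mathrm{err}(f,\chi_\tau)\le1/16$, its output at $(u,y)$ equals $\chi_\tau(u,y)$ except with probability at most $\xi(u)$, where the mean of $\xi(u)$ is at most $\xi$. Its samples are at uniform positions whenever $u$ is uniform, however $y$ is chosen.

*Proof:* Walk $\ell$ steps in $H$ from $u$ to a site $v$. Multiplying the maps in (5) along the walk gives a matrix $A$, independent of $\tau$, with $\sigma_\tau(u)=A\sigma_\tau(v)$. Read $A^{\mathsf T}y$ at $v$.

Let $\varepsilon(v)$ be the error rate of $f(v,\cdot)$ relative to $\chi_\tau(v,\cdot)$. The read is wrong with probability at most $2(W^\ell\varepsilon)(u)$. By (3) and Chebyshev's inequality, this is at most $1/4$ outside a fraction $256(4/5)^{2\ell}$ of the sites. Return the majority of independent repetitions, taking $\ell$ and the number of repetitions to be large constants. If $u$ is uniform, so is $v$, and each sample in a read has a uniform $Y$-coordinate. ■

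### Step 3: Implementing the Map

*Lemma 6.4:* Let $G_1,\dots,G_m$ and $G'_1,\dots,G'_{m'}$ be constantly many procedures, and let $\bar G(x)$ be the vector of means of the tables $G_i(x)$. Let $\Lambda$ be a continuous map from $[-1,1]^m$ to the probability vectors of length $m'$, independent of $q$ and $w$. For every constant $\xi>0$, some procedure $G$ satisfies

$$\Big\|G(x)-\sum_i\Lambda_i(\bar G(x))\,G'_i(x)\Big\|\le\xi\quad\text{for all }x.$$

*Proof:* At $(u,y)$, estimate the mean of $G_i(x)$ by averaging $\ell$ independent calls. Each call is made at the end of an $\ell$-step walk in $H$ from $u$, with a uniform $Y$-coordinate. For uniform $u$, the mean square error is at most $(4/5)^{2\ell}+1/\ell$.

Call every $G'_i$ at $(u,y)$ with fresh seeds. Return the $i$th result with probability $\Lambda_i$ evaluated at the estimates, rounded to a fixed finite precision. At each position, the error is at most the expected $\ell_1$ error of this probability vector. Uniform continuity of $\Lambda$ makes its mean square as small as desired. ■

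Let $g(r)$ be the mean of the majority of $m_0$ independent $\pm1$ variables of mean $r$, with $m_0$ odd. The function $g$ is odd, increasing and $m_0$-Lipschitz, and $g(1/2)\to1$ as $m_0\to\infty$. A sample of $g\circ x^\rho$ costs $m_0$ samples of $x^\rho$. Put $\kappa=1/(32C_0)$. Fix $m_0$, and then $\eta\le10^{-3}$, so that

$$C_0\big(1-g(1/2)+3m_0\eta\big)\le2\kappa.\tag{13}$$

*Lemma 6.5:* There is a pair of procedures $F=(F^0,F^1)$ with $\|F(x)-F^*(x)\|\le\eta/3$ for every state $x$.

*Proof:* Write $r_\rho(x)=\mathrm{rej}_\rho(g\circ x^\rho)$. We first establish two facts.

(A) *If $d(x)\le3\eta$, then $r_\rho(x)\le\kappa$ for some $\rho$.*

Take $s$ with $\|x-\gamma(s)\|\le3\eta$, a nearest integer $\tau$, and $\rho\equiv\tau$. Register $\rho$ of $\gamma(s)$ is $\psi_\tau(s)\chi_\tau$, with $\psi_\tau(s)\ge1/2$. Hence $\langle g\circ x^\rho,\chi_\tau\rangle\ge g(1/2)-3m_0\eta$. Now apply (12) and (13).

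(B) *If $r_\rho(x)\le2\kappa$, there is $\tau\equiv\rho$ with $\mathrm{err}(g\circ x^\rho,\chi_\tau)\le1/16$. Moreover, $\|x-\gamma(s)\|\ge4\eta$ for all $s\in[0,T]$ with $|s-\tau|\ge1$.*

The first assertion is (12). For such $s$, register $\rho$ of $\gamma(s)$ is zero or a multiple of some $\chi_{\tau'}$ with $\tau'\ne\tau$. Since $g$ is odd, its image under $g$ is orthogonal to $\chi_\tau$. Thus $7/8\le m_0\|x-\gamma(s)\|$, and (13) gives the second assertion.

In the situation of (B), $F^*(x)$ is unchanged if the path is replaced by its part over $[\tau-2,\tau+2]\cap[0,T]$. On this part,

$$\|x-\gamma(s)\|^2=\|x\|^2-2\sum_k\psi_{\tau+k}(s)\langle x,Z_{\tau+k}\rangle+\sum_k\psi_{\tau+k}(s)^2.\tag{14}$$

The sums run over those $|k|\le2$ whose *flag* $\phi_k=I_{\{0\le\tau+k\le T\}}$ equals one. The number $\psi_{\tau+k}(s)$ depends only on $k$ and $s-\tau$. Therefore

$$F^*(x)=\Lambda_*Z_0+\sum_k\Lambda_kZ_{\tau+k},\tag{15}$$

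where the probability vector $\Lambda$ is a function of $\|x\|^2$, the inner products in (14), and the five flags. This function does not depend on $\tau$, $q$ or $w$. If $\phi_k=0$, then $\Lambda_k=0$ and the $k$th inner product is ignored.

For each pattern of flags that occurs, extend $\Lambda$ to arbitrary values of its other arguments by taking the positive part of the right side of (14). The extension is continuous, because the branches of (9) match and the denominator of (8) is positive when $d\le3\eta$. Set $\Lambda_*=1$ for the remaining patterns, and interpolate multilinearly to flags in $[0,1]^5$.

By (6), each $\sigma_{\tau+k}(u)$ with $\phi_k=1$ is a linear function of $\sigma_\tau(ua^{\max\{k,0\}})$. This function is determined by nearby data and does not depend on $\tau$. Each flag is a linear functional of $\mathbf e_\tau$. Applying Lemma 6.3 to $g\circ x^\rho$ therefore gives procedures for states $\hat Z_{\rho,k}(x)$, supported in register $(\rho+k)\bmod2$, and procedures whose means estimate the flags. In the situation of (B), the flag estimates have error at most $\xi$, and

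$$\|\hat Z_{\rho,k}(x)-Z_{\tau+k}\|\le2\sqrt\xi\quad\text{whenever }\phi_k=1.$$

For any $x$, let $F_\rho(x)$ be (15) with $\hat Z_{\rho,k}(x)$ in place of $Z_{\tau+k}$ for all $|k|\le2$, also in the inner products, and with the estimated flags. By uniform continuity of $\Lambda$, a small enough constant $\xi$ gives

$$r_\rho(x)\le2\kappa\ \Rightarrow\ \|F_\rho(x)-F^*(x)\|\le\eta/6.\tag{16}$$

Let $\varphi(r)=\min\{1,(2-r/\kappa)^+\}$, $\lambda_0=\varphi(r_0(x))$ and $\lambda_1=(1-\lambda_0)\varphi(r_1(x))$. Put

$$\tilde F(x)=\lambda_0F_0(x)+\lambda_1F_1(x)+(1-\lambda_0-\lambda_1)Z_0.$$

If $\lambda_\rho>0$, then (16) applies. If $\lambda_0+\lambda_1<1$, then both rejection probabilities exceed $\kappa$, and (A) gives $F^*(x)=Z_0$. Hence $\|\tilde F(x)-F^*(x)\|\le\eta/6$ for every $x$.

Finally, $Z_0$ does not depend on $w$, so procedures can output its registers. The inner product of two output tables is the mean of the product of two independent calls at one position. Thus each register of $\tilde F$ has the form treated in Lemma 6.4. That lemma supplies $F$ within $\eta/6$ of $\tilde F$. ■

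### Step 4: The Activation Game

Give $F^0$ and $F^1$ common parameters $b$, $R$ and $\Omega$. Let $I=\{0,1\}\times\mathcal V\times Y$ index the entries of a state. We will choose constants $\zeta\le1/8$, $m$, $d_0$ and $c_1\le1/2$, with $d_0$ even. Put

$$\Theta=\Big\{\frac{2j-1}{2m}:1\le j\le m\Big\},\qquad\Omega'=\Omega\times\Theta^b,\qquad M=|I|\,|\Omega'|.$$

For every even $d_0\ge4$ and every sufficiently large number of vertices, there is a simple $d_0$-regular graph whose nontrivial eigenvalues have modulus at most $3\sqrt{d_0}$ [22]. Fix one on $\Omega'$, taking $q$ large.

A node with $v_k=1/4$ and at most two interferers acts as a NOR gate. Indeed, suppose that it is $\zeta^2$-satisfied and that each interferer's probability is within $\zeta$ of a bit. By (2), its own probability is then within $\zeta$ of the NOR of those bits.

Fix an integer $L\ge1$. For each $i\in I$ and $\omega'=(\omega,\theta_1,\dots,\theta_b)\in\Omega'$, we build a *gadget* with an output node $o(i,\omega')$. Let $i_1,\dots,i_b$ be the entries that $F$ samples when it computes entry $i$ with seed $\omega$. We say that the gadget makes a request to each of them.

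By (C3), each entry receives at most $2b|\Omega'|$ requests in total. List them lexicographically and assign elements of $\Omega'$ to them cyclically. Call the assigned element the *anchor* of the request. At each entry, an anchor is used at most $2b$ times.

The gadget has three parts.

1) *Comparators:* The $j$th comparator has value $\theta_j$. Its interferers are the nodes $o(i_j,\omega'')$, where $\omega''$ runs over the $d_0$ neighbors of the anchor of the $j$th request.

2) *Relays:* Each comparator feeds a chain of $L$ one-input NOR gates.

3) *Circuit:* The chains feed the $b$ input gates of a NOR circuit. The circuit evaluates the procedure's function, interpreting an active comparator as the sample $-1$. Its last gate is $o(i,\omega')$, and activity of that gate stands for the result $+1$.

Pad all circuits to one constant size with idle nodes, for which $v_k=0$ and $\mathcal I_k=\emptyset$. Link every node to its interferers. Place circuit nodes at the site of $i$, and the $j$th comparator at the site of $i_j$.

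We add links that do not affect utilities, to make the network connected. Join all circuit nodes at a site by a path. For each edge of the Cayley graph, join designated circuit nodes at its two sites through $L$ idle nodes. There are now at most $C_1LM$ nodes, for a constant $C_1$. Given $K\ge C_1LM$, attach one more path of idle nodes to reach $K$. Index the nodes in a way that does not depend on $w$.

An output node interferes with at most $2bd_0$ comparators, so the degree is bounded by a constant $D$.

For a mixed profile $p$, let $\pi_i$ be the average of $p_{o(i,\omega')}$ over $\omega'$. Define the state $x(p)$ by $x_i=2\pi_i-1$.

*Lemma 6.6:* The constants can be chosen so that the following holds with $\epsilon_0=\zeta^2$, for every $L$. If at most $c_1M$ nodes are not $\epsilon_0$-satisfied, then $x=x(p)$ obeys $\|F(x)-x\|\le\eta/3$.

*Proof:* Call a gadget good if:

(a) all its nodes are $\epsilon_0$-satisfied;

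(b) for each $j$, the mean probability of the $j$th comparator's interferers is within $\zeta$ of $\pi_{i_j}$;

(c) $|\theta_j-\pi_{i_j}|\ge2\zeta$ for each $j$.

Gadgets are disjoint, so (a) fails for at most a fraction $c_1$ of them. For each entry, the eigenvalue bound and Chebyshev's inequality show that at most a fraction $9/(d_0\zeta^2)$ of the anchors give an error above $\zeta$. Thus (b) fails for at most a fraction $18b/(d_0\zeta^2)$ of the gadgets. In a uniformly chosen gadget the thresholds are independent of $(i,\omega)$, so (c) fails for at most a fraction $b(4\zeta+1/m)$.

Let $Q(i,\omega')\in\{0,1\}$ indicate whether the procedure returns $+1$ when its $j$th sample is set to $+1$ exactly if $\theta_j\le\pi_{i_j}$. In a good gadget, (2) puts each comparator within $\zeta$ of its intended bit. By induction along the relays and the circuit, the same holds for every gate. In particular, the error does not grow with $L$, and the output is within $\zeta$ of $Q(i,\omega')$.

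Given $(i,\omega)$, the events $\theta_j\le\pi_{i_j}$ are independent, with probabilities within $1/m$ of $\pi_{i_j}$. Hence the average of $Q(i,\cdot)$ is within $b/m$ of $(1+F(x)_i)/2$. Altogether,

$$\frac1{2|I|}\sum_i|x_i-F(x)_i|\le\zeta+\frac bm+c_1+\frac{18b}{d_0\zeta^2}+b\Big(4\zeta+\frac1m\Big).$$

The quantity $\|F(x)-x\|^2$ is at most eight times the left side. Choose $\zeta$, $1/m$ and $c_1$ small, and then $d_0$ large. ■

### Step 5: The End of the Path Is Hidden

*Lemma 6.7:* Suppose that $T\ge4R+4$ and $t\le LT/(2R)$. If $p$ is the output of a $t$-round rule on the network of Step 4, then

$$\mathbb P\big(\langle x(p),Z_T\rangle\ge0.7\big)\le e^{-q/200}.$$

*Proof:* Condition on the common random variable.

Call comparators and circuit nodes *core* nodes. Their sites do not depend on $w$, and adjacent core nodes have the same site. Passing from one site to another takes at least $L$ steps and moves a distance at most $R$. Thus every core node within $t$ steps of a core node at $u$ has its site within distance $Rt/L$ of $u$.

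The description of a non-core node does not depend on $w$. The description of a core node at $v$ depends only on the data within distance $2R$ of $v$. This is because all requests to $v$, which determine the anchors there, come from sites within distance $R$ and obey (C2).

Since $Rt/L+2R\le T-2$, the entries of $x(p)$ at $u$ are functions of the data within distance $T-2$ of $u$. Write

$$\langle x(p),Z_T\rangle=\frac1n\sum_uX_u,\qquad X_u=\frac1{|Y|}\sum_y x^{T\bmod2}(u,y)\,\chi_T(u,y).$$

Fix $u$. Its ball of radius $T-1$ induces a tree. There is therefore an integer function $\ell$ on this ball with $\ell(u)=T$ that is constant across edges of $H$ and satisfies $\ell(v^+)=\ell(v)-1$ across the other edges. All its values are at least $1$.

Flip $w_{\ell(v)}(v)$ at every $v$ in the ball with $\ell(v)\le T$. This preserves the law of $w$. In each sum (4) belonging to an edge of the ball, either both terms flip or neither does. Hence the data within distance $T-2$ of $u$ are unchanged, and so are the entries of $x(p)$ at $u$.

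On the other hand, $w_T(u)$ flips, so $\chi_T(u,y)$ changes sign for exactly half of the vectors $y$. The values of $X_u$ before and after the flip thus sum to at most $1$. It follows that $\mathbb EX_u\le1/2$.

Each $X_u$ depends only on the hidden bits within distance $T-1$ of $u$. Changing all the bits at one site therefore changes $n^{-1}\sum_uX_u$ by at most $2q/n$. The bounded differences inequality [23] bounds the probability of exceeding the mean by $0.2$ by

$$\exp\Big(-\frac{2(0.2)^2}{n(2q/n)^2}\Big)\le e^{-q/200},$$

where we used $n\ge q^3/4$. ■

It remains to choose $q$ and $L$. Call a prime $q\equiv1\pmod{52}$ *admissible* if $q\ge q_0$, where the constant $q_0$ is large enough for all the preceding steps. By the prime number theorem for arithmetic progressions, we may assume that consecutive admissible primes have ratio at most $2$.

The number $M$ is a constant multiple of $n|Y|^{b+1}$, with $|Y|=4^{T+1}\le4q$. It therefore grows by a bounded factor between consecutive admissible primes. Increasing $q_0$, we may also assume that $M\le q^{b+5}$ and $q/200\ge\sqrt q$.

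Given $\delta K\ge1$, take the least admissible $q$ with $c_1M\ge\delta K$. Then

$$1+\delta K\le M\le C_2\,\delta K$$

for a constant $C_2$. Put $\delta_0=1/(C_1C_2)$ and $L=\lfloor K/(C_1M)\rfloor$. For $\delta\le\delta_0$ we have

$$L\ge\frac1{2C_1C_2\,\delta},\qquad T\ge\tfrac12\log_{13}q\ge\frac{\log_{13}(1+\delta K)}{2(b+5)}.$$

For a small enough constant $c$, condition (10) thus implies $t\le LT/(2R)$, and also $q/200\ge(\delta K)^c$.

Use the game of Step 4 with uniformly random $w$. Suppose that the rule outputs an $(\epsilon_0,\delta)$-Nash equilibrium $p$. At most $\delta K\le c_1M$ nodes are then unsatisfied. Lemmas 6.5 and 6.6 give $\|F^*(x(p))-x(p)\|<\eta$, and Lemma 6.1 gives $\langle x(p),Z_T\rangle\ge0.7$. By Lemma 6.7, this has probability at most $\exp(-(\delta K)^c)$. Theorem 5.1 follows. ■

## VII. Conclusion

We determined the worst-case number of rounds needed to bring all but a fraction $\delta$ of a network close to best responses. For small constant accuracy and $1/K\le\delta\le\delta_0$, it is of order $\delta^{-1}\log(1+\delta K)$. It ranges from $\log K$ when a constant fraction of the nodes is exempt to $K$ when only one node is. Linear activate-or-sleep games of bounded degree are already as hard as arbitrary finite graphical games. For this class of games, correlated equilibrium can be learned in a time independent of the network size and Nash equilibrium cannot, which supports the choice of solution concept in [1]. We leave open whether the same lower bound holds when the graph is known in advance and only the utilities are private.

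## Appendix
## Proof of Theorem 2.1

We use the exponential shifts of [18] on a random set of centers. Put $\mu=\delta/20$ and

$$r=\big\lceil\mu^{-1}\ln(100(1+\mu K))\big\rceil=O\big(\delta^{-1}\log(1+\delta K)\big).$$

If $r\ge K$, every node learns the whole game and selects the same Nash equilibrium. Assume that $r<K$. By connectivity, every ball of radius $r$ has at least $r$ nodes.

Each node independently becomes a center with probability $\mu$. Each center $l$ draws an independent exponential variable $E_l$ of rate $\mu$. Node $k$ joins the center with the largest score $E_l-\mathrm{dist}(k,l)$.

Some $E_l$ exceeds $r$ with probability at most $\mu Ke^{-\mu r}\le1/100$. Fix a maximal set of nodes at pairwise distances greater than $2r$. Its balls of radius $r$ are disjoint, so there are at most $K/r\le\mu K$ of them. One of them contains no center with probability at most $\mu Ke^{-\mu r}\le1/100$.

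Outside these two events, every node has a center within distance $3r$, so its winning center is within distance $4r$. In $12r$ rounds, each node can then learn its cluster and all utilities in it. The members select the same Nash equilibrium of the game on the cluster, with outside nodes held at fixed actions. A node whose neighbors all lie in its cluster is then exactly satisfied.

This is the case for $k$ whenever its best score exceeds every other score by more than $2$. Condition on a nonempty set of centers, on the identity of the winner, and on all other scores. By lack of memory, the winning margin is at most $2$ with probability at most $1-e^{-2\mu}\le2\mu$. The expected number of nodes with such a margin is thus at most $\delta K/10$. By Markov's inequality, it exceeds $\delta K$ with probability at most $1/10$. The rule therefore succeeds with probability at least $0.88$. ■
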